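# Optimizing the Diffusion System in Space and Time: Exact Consensus on Every Branched Network

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the continuum limit, the continuous-time consensus algorithm becomes a diffusion equation on a network of bars, and its edge weights become a diffusion parameter. Earlier work optimizes this parameter in space under a bound on its integral. Here it may also switch in time, countably often and independently of the state, and its space-time integral is taken as the budget. We show that on a compact connected metric graph the topology decides what switching can achieve. On a path or a cycle it gains nothing: for every budget, the best static profile has the smallest worst-case error. On every other network, a bounded nonnegative diffusion parameter brings all initial states exactly to their average in finite time. This parameter vanishes on parts of the network and switches infinitely often. On the same networks, strictly positive periodic laws with finitely many switches per period reach arbitrarily large convergence rates at a fixed total weight. For the symmetric star with $p$ unit branches, the least budget for exact consensus is $(\frac13+o(1))\,p\log p$.

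**Index Terms:** Distributed Consensus Algorithm, Diffusion System, Finite-Time Consensus, Switching, Backward Uniqueness

## I. Introduction

In a linear consensus algorithm, neighbouring agents exchange their states until all of them approach the initial average. Choosing the edge weights that make this fastest, for a given total weight, is a classical problem [2], [3]. On networks with long path branches it is natural to replace the algorithm by a diffusion equation [4]. In this setting, Jafarizadeh [1] let the diffusion parameter vary along the branches. For a symmetric star with mean parameter $\hat\Theta$, he found the optimal profile $\frac32\hat\Theta(1-\xi^2)$, which raises the convergence rate from $\pi^2\hat\Theta/4$ to $3\hat\Theta$. That optimum is taken over static designs. It leaves open how fast the system can agree when the same resources may be moved around in time.

Time dependence has been studied in several related settings. Ron, Margaliot and Branicky [5] derive a maximum principle for switching between consensus protocols, with explicit conclusions for two and three agents. In discrete time, exact averaging in finitely many steps is possible on every connected graph [6], [7]. This requires singular update matrices, which finitely many agents in continuous time cannot produce with a finite budget. For parabolic equations, Miller [8] constructed a time-dependent coefficient in two space dimensions for which one particular solution vanishes in finite time. All mean-zero solutions can be dissipated by adding a drift, either one whose size is not integrable in time [9] or in the limit of vanishing diffusivity [10]. Finite-time stabilization is also possible by active boundary feedback [11]. The diffusion system of [1] is one-dimensional and has no drift, input or feedback.

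In this paper we determine, for every compact connected metric graph, what can be gained by switching the diffusion parameter. Paths and cycles gain nothing. On any network with a vertex of degree at least three, one schedule, fixed in advance, takes every initial state exactly to its average in finite time. The schedule is allowed to vanish on parts of the network and to switch countably often. For the symmetric star we also find the optimal consensus time to leading order in the number $p$ of branches. It is $\log p/(3\hat\Theta)$.

The main idea is that a small neighbourhood of a junction can store a faint copy of the state. Using diffusion alone, it can then write any sufficiently small linear function of that copy onto the branches, and so act as a controller for the rest of the network.

Several ingredients are borrowed. The alternation of control and free decay is that of Lebeau and Robbiano [12]. Stages running from fine to coarse resolution and accumulating at the initial time appear in [10]. Averaging over connected sets is familiar from water transport on graphs [13], and bringing one part to the global average before treating the rest is the strategy of [6]. Our lower bounds combine the determinants of Karlin and McGregor [14] with the classical logarithmic test function. The parabolic profile of [1] is used throughout, because its flow preserves polynomials.

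Section II defines the system and states the results. Section III treats paths and cycles, Section IV all other topologies, and Section V the symmetric star. Section VI concludes. The lemmas are proved in the appendices.

## II. Diffusion System with a Scheduled Diffusion Parameter

A *network* $\Gamma$ is a compact connected metric graph with finitely many edges. A *branching vertex* has degree at least three. A network without one is a path or a cycle. Norms are $L^2$ norms or the corresponding operator norms, $L_0^2$ is the space of mean-zero functions, and $|S|$ is the length of $S$. For a connected subnetwork $S$, the *averaging* $A_S$ replaces a function on $S$ by its mean there and leaves it unchanged elsewhere. Subnetworks are closed, and differences of subnetworks are understood as closures.

The state evolves according to
$$\frac{\partial Q}{\partial t}=\frac{\partial}{\partial\xi}\Big(\Theta(\xi,t)\frac{\partial Q}{\partial\xi}\Big).\tag{1}$$
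A *profile* is a bounded function $\Theta\ge0$ on $\Gamma$ with finitely many discontinuities. For a fixed profile, (1) means the semigroup of the closure of the form $\int\Theta|Q'|^2$ on $H^1(\Gamma)$. This gives the usual continuity and flux conditions at vertices near which $\Theta$ is bounded below. The semigroup is self-adjoint, contracts $L^2$ and $L^\infty$, fixes constants and conserves the mean. A profile supported on a subnetwork freezes the state outside it.

Two kinds of profile will be used often (see Appendix H).

* The flow of the *indicator profile* $\mathbf 1_S$, run for time $t$, differs from $A_S$ in norm by at most
$$e^{-t/|S|^2}.\tag{2}$$
* The *parabolic profile* $(\xi-a)(b-\xi)$ on a segment $[a,b]$ isolates that segment. It damps the segment's Legendre polynomial of degree $j$ by $e^{-j(j+1)t}$.

A *schedule* on $[0,T]$ has a countable closed set of switching times and one profile on each complementary interval. We require that its *budget*
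$$B=\int_0^T\!\!\int_\Gamma\Theta\,d\xi\,dt$$
be finite. We also require that from every starting time $s$ and every state there be a solution in $C([s,T];L^2)$, that is, a continuous trajectory following the semigroup on each of these intervals. Both conditions are automatic for a *finite* schedule, meaning one with finitely many switches. The *propagator* is the map $U:Q(0)\mapsto Q(T)$.

In [1] the total weight $\int_\Gamma\Theta$ is a constant $D$, and then $T=B/D$. A change of time scale alters neither $B$ nor $U$, so minimizing the budget is the same as minimizing time at fixed total weight.

**Lemma 1.**

(a) *Solutions are unique. The propagator of a schedule $\Theta$ is a strong limit of propagators of finite schedules $\Theta_j$ with $0<\epsilon_j\le\Theta_j\le\Theta+\epsilon_j$ and $\epsilon_j\to0$.*

(b) *For Lipschitz $\phi$, both $\|U\phi-\phi\|^2$ and $\|U^*\phi-\phi\|^2$ are at most $\frac12B\|\phi'\|_\infty^2$. Hence propagators whose budgets tend to zero converge strongly to the identity.*

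(c) *If schedules $\mathcal S_1,\mathcal S_2,\dots$ have summable durations and budgets, then running them in the order $\dots,\mathcal S_2,\mathcal S_1$ gives a schedule.*

The proof is in Appendix A. Our results are the following.

**Theorem 1.** *Let $\Gamma$ be a network of total length $\ell$.*

(i) *If $\Gamma$ is a path, every schedule satisfies $\|U-A_\Gamma\|\ge e^{-12B/\ell^3}$. The static profile $\xi(\ell-\xi)$ attains equality.*

(ii) *If $\Gamma$ is a cycle, every schedule satisfies $\|U-A_\Gamma\|\ge e^{-4\pi^2B/\ell^3}$. A constant profile attains equality.*

(iii) *If $\Gamma$ has a branching vertex, there is a schedule of finite duration, with $0\le\Theta\le1$, such that $U=A_\Gamma$.*

**Corollary 1.** *Let $\Gamma$ have a branching vertex, and let $D,\mu>0$. There is a periodic law with finitely many switches per period whose solutions converge to consensus at exponential rate at least $\mu$. Each of its profiles is bounded below by a positive constant and has integral $D$.*

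**Theorem 2.** *Let $B_p$ be the infimum of the budgets of schedules with $U=A_\Gamma$ on the star with $p\ge3$ branches of unit length. Then*
$$B_p\ge\frac p3\log\frac{4p}{3}\quad\text{for all }p,\qquad\text{and}\qquad\lim_{p\to\infty}\frac{B_p}{p\log p}=\frac13 .$$

**Remark 1.** The propagator of a finite schedule is injective, so infinitely many switches are necessary in Theorem 1(iii).

## III. Path and Cycle Topologies

All our lower bounds come from one inequality, proved in Appendix B.

**Lemma 2.** *Let $\psi_1,\dots,\psi_k$ be orthonormal Lipschitz functions on $\Gamma$. Suppose either that $k=1$ and $\psi_1\ge0$, or that $k\ge2$ and $\det[\psi_i(\xi_j)]$ vanishes only when two of the $\xi_j$ coincide. Then every schedule satisfies*
$$\det\big[\langle U\psi_i,\psi_j\rangle\big]\ \ge\ \exp\Big(-\int_0^T\!\!\int_\Gamma\Theta\sum_i|\psi_i'|^2\,d\xi\,dt\Big).$$

*Proof of Theorem 1(i) and (ii).* Take $\psi_1$ constant. Since $U$ fixes constants and conserves the mean, $\psi_1$ contributes a factor $1$ to the determinant.

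On the path, take $\psi_2=\sqrt{12/\ell^3}\,(\xi-\ell/2)$. Lemma 2 gives
$$\|U-A_\Gamma\|\ge\langle U\psi_2,\psi_2\rangle\ge e^{-12B/\ell^3}.$$
The profile $\xi(\ell-\xi)$ has integral $\ell^3/6$ and spectral gap $2$, which gives equality.

On the cycle, take $(\psi_2,\psi_3)=\sqrt{2/\ell}\,(\cos,\sin)(2\pi\xi/\ell)$. The hypothesis holds because three distinct points of a circle are not collinear. Here $\sum|\psi_i'|^2=8\pi^2/\ell^3$, and the determinant is at most $\|U-A_\Gamma\|^2$. A constant profile $\Theta$ has gap $4\pi^2\Theta/\ell^2$, which gives equality. ∎

## IV. Topologies with a Branching Vertex

We first treat a *tripod* $Y$, which consists of three arms $[0,\ell_\alpha]$ joined at $0$. By scaling, assume $\ell_\alpha\ge1$. The constants $C$, and the meaning of "large", depend only on the arm lengths. The integers $n$ and $K$ are powers of two.

Let $Y_r$ be the part of $Y$ within distance $r$ of the centre. Let $X_d^r$ be the space of functions that vanish on $Y_r$ and are polynomials of degree less than $d$ on each $[r,\ell_\alpha]$. It has dimension $3d$, and $\Pi_d^r$ denotes the orthogonal projection onto it.

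Let $E^r(t)$ be the flow of the parabolic profiles on the three segments $[r,\ell_\alpha]$. It freezes $Y_r$ and commutes with $\Pi_d^r$. For $g$ vanishing on $Y_r$,
$$\|\Pi_d^rE^r(t)g\|\ge e^{-d^2t}\|\Pi_d^rg\|,\qquad\|(I-\Pi_d^r)E^r(t)g\|\le e^{-d^2t}\|g\|.\tag{3}$$

To follow $m$ solutions at once, we use states with values in $\mathbb R^m$, on which schedules act componentwise. No constant depends on $m$.

### A. The Junction as a Memory

The *width* of $x_1,\dots,x_N\in\mathbb R^m$ is
$$\min_{|\theta|=1}\ \max_{i,j}\ \langle x_i-x_j,\theta\rangle .$$
A tripod $M$ carries an *$(N,s,\rho)$-record* of $Q$ if it can be divided into $N$ connected pieces, each of length at least $s$, such that the means of $Q$ on the pieces have width at least $\rho$.

**Lemma 3.** *Let $M$ carry an $(N,s,\rho)$-record of $Q$, let $\bar Q_M$ be the mean of $Q$ on $M$, and put $\kappa=(s/2|M|)^3$. Let $J$ be a segment ending at the tip of an arm. Suppose that $|J|\le|M|/4$ and that all three arms of $M\setminus J$ have length at least $2Ns$.*

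*Then for every $v\in\mathbb R^m$ with $|v|\le\kappa\rho$ there is a sequence of at most $2N$ averagings inside $M$ after which the state equals $\bar Q_M+v$ on $J$, and $M\setminus J$ carries an $(N,s,\kappa\rho)$-record.*

The proof is in Appendix C. It is the step that needs a third arm. Writing one cell costs only a polynomial factor of the width, so writing $K$ cells will cost $e^{-O(K\log K)}$. By (3), this is much less than the damping of degrees above $K$, even over a short time.

### B. Driving Finitely Many States to Zero

Put $r(K)=K^{-6}$. A state $Q$ is *$K$-prepared* if:

1. it has mean zero and $\|Q\|\le1$;
2. its norm outside $Y_{r(K)}$ is at most $e^{-K^{3/2}}$;
3. $Y_{r(K)}$ carries an $(N,K^{-8},e^{-K^{4/3}})$-record of it, with $N\le3K$.

A *$K$-step* consists of finitely many indicator profiles supported in $Y_{r(K)}$, of total duration at most $18/K$, followed by $E^{r(2K)}(3K^{-1/2})$. A *$K$-cascade* is a $K$-step followed by a $2K$-step, a $4K$-step, and so on. It has duration $O(K^{-1/2})$ and satisfies $\Theta\le C$.

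**Lemma 4.** *The following hold for large $K$.*

(a) *Every $K$-cascade is a schedule.*

(b) *Every $K$-prepared state is taken to zero by some $K$-cascade.*

(c) *On functions vanishing on $Y_{r(K)}$, all $K$-cascades act as the same contraction $Z$. If $K=4n$, then*
$$\|\Pi_n^0ZP\|\ge e^{-6n^{3/2}}\|P\|\qquad\text{for }P\in X_n^{r(K)}.$$

The proof is in Appendix D.

### C. Reducing All States to Finitely Many

Call a subspace $V\subset L_0^2(Y)$ *$n$-visible* if $\|\Pi_n^0f\|\ge e^{-n^{5/3}}\|f\|$ for all $f\in V$. Such a subspace has dimension at most $3n$.

**Lemma 5.** *For each large $n$ there is an $n$-visible subspace $W_n$ with the following property. Every $2n$-visible subspace is mapped into $W_n$ by some schedule of duration at most $3n^{-1/4}$ with $\Theta\le C$.*

The proof is in Appendix E. The target $W_n$ does not depend on the incoming subspace, and this is what allows infinitely many stages to be chained.

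*Proof of Theorem 1(iii) for a tripod.* First we show that $\operatorname{dist}(f,W_n)\to0$ for every $f\in L_0^2$. Apply Lemma 5 to $X_{2n}^0\cap L_0^2$, and call the resulting propagator $U_n$. Then $U_n\Pi_{2n}^0f\in W_n$, and these functions tend to $f$ by Lemma 1(b).

Now fix a large $n_0$. For $n\ge n_0$, let $\mathcal S_n$ be a schedule from Lemma 5 that maps $W_{2n}$ into $W_n$. By Lemma 1(c), we may run $\dots,\mathcal S_{4n_0},\mathcal S_{2n_0},\mathcal S_{n_0}$. Let $\mathcal S_n$ end at time $t_n$, and let $Q(0)=f\in L_0^2$. Since propagators are contractions,
$$\operatorname{dist}(Q(t_{n_0}),W_{n_0})\le\operatorname{dist}(Q(t_n),W_n)\le\|Q(t_n)-f\|+\operatorname{dist}(f,W_n).$$
The right side tends to zero as $n\to\infty$. So every mean-zero solution lies in $W_{n_0}$ at time $t_{n_0}$.

It remains to take this finite-dimensional space to zero. Arrange a basis of it as a vector state $Q$ of norm one. A sufficiently fine division of $Y$ into $N$ segments gives a record of some width $\rho>0$.

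For large $K$, apply Lemma 3 repeatedly with $s=K^{-8}$ and $v=0$, removing up to a quarter of an arm each time. After $O(\log K)$ applications the remaining tripod is $Y_{r(K)}$. The state is zero outside it, and the record has width at least $\rho e^{-C\log^2K}$. This exceeds $e^{-K^{4/3}}$ once $K$ is large enough.

Replace these finitely many averagings by sufficiently long indicator flows. The resulting state is $K$-prepared, and Lemma 4(b) takes it to zero. The whole schedule has finite duration and bounded $\Theta$. Slowing it down by a constant factor gives $\Theta\le1$. ∎

### D. Arbitrary Topologies

Let $I_1,I_2,I_3$ be nonoverlapping segments of $\Gamma$, and let $F\subset I_2$ be a segment with $|F|/|I_3|=|I_2|/|\Gamma\setminus I_2|$. Note that $|F|<|I_2|$. If the sets below are connected, then
$$A_\Gamma=A_{\Gamma\setminus I_1}\,A_{\Gamma\setminus(I_3\cup F)}\,A_{\Gamma\setminus I_2}\,A_{\Gamma\setminus I_1}.\tag{4}$$
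Indeed, after the first two averagings the state has one value on $I_2$ and one value elsewhere. The set $I_3\cup F$ contains these values in the same proportion as $\Gamma$ does, and hence so does its complement. The third averaging therefore puts the global mean on $I_1$. The fourth puts it everywhere else.

*Proof of Theorem 1(iii).* For trees, use induction on the number of leaves. A tree with three leaves is a tripod. If there are more, let $I_1,I_2,I_3$ join three leaves to their nearest branching vertices, and let $F$ end at the leaf of $I_2$. Each set on the right of (4) is then a tree with one leaf fewer.

For other networks, use induction on the number of independent cycles. Choose $I_1,I_2,I_3$ in the interior of an edge that lies on a cycle, with $F$ adjacent to $I_3$. Each set on the right of (4) is connected, has a branching vertex, and has one independent cycle fewer. ∎

*Proof of Corollary 1.* By Theorem 1(iii) and Lemma 1(a), there are finite, strictly positive schedules with bounded budgets whose propagators tend strongly to $A_\Gamma$. Precede each by one unit of time with $\Theta=1$. That flow is a compact operator, so the convergence now holds in norm. Rescale time on each interval so that $\int_\Gamma\Theta=D$. The durations stay bounded while $\|U-A_\Gamma\|\to0$. Repeating one of these schedules periodically gives any desired rate. ∎

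**Remark 2.** In the general topology of [1], the bars are attached to a connected lattice core with fixed positive weights. The core adds $\sum\mathcal W_{\alpha\beta}(Q_\alpha(0)-Q_\beta(0))^2$ to the form, minimized over the values $Q_\alpha(0)$ of those bars whose profile vanishes at $0$. With at least three bars, our construction for the star gives exact consensus in this system too. The parabolic flows and Lemma 1(b) do not involve the core. The exponent in (2) becomes $-t/(|S|(|S|+R))$ with $R=\sum1/\mathcal W_{\alpha\beta}$, and this still gives the error bound $e^{-K^2}$ used in Appendix D.

## V. Symmetric Star Topology

Put $b_p=B_p/p$. This is finite by Theorem 1(iii).

### A. Lower Bound

Let $\psi=\sqrt3\,\xi$ on one branch and $\psi=0$ on the others. If $U=A_\Gamma$, then $\langle U\psi,\psi\rangle=3/(4p)$. By Lemma 2 with $k=1$, the budget spent on this branch is at least $\frac13\log(4p/3)$. Summing over the branches proves the inequality in Theorem 2.

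### B. Matching Upper Bound

We store a negative copy of the state near the centre, with amplitude about $1/p$. The static profile of [1] then runs until the state has decayed to that level, and the two are cancelled against each other. Appendix F carries this out when $p$ has a suitable divisor, and Appendix G removes that restriction.

**Lemma 6.** *Fix an integer $q\ge2$ and put $k=4q$. For large $m$,*
$$b_{km}\le\frac{\log2q}{3\log q}\log m+\frac13\log\log m+C_q\Big(1+\frac{b_m}{\log^2m}\Big).$$

**Lemma 7.** *If $s\ge3$ and $p\ge2s+3$, then $B_p\le B_{p-s}+C_s\,p$.*

*Proof of Theorem 2.* Fix $q$, and write $p=km+s$ with $3\le s\le k+2$. The two lemmas give
$$b_p\le\Big(\frac{\log2q}{3\log q}+o(1)\Big)\log p+o(1)\,b_m\qquad(p\to\infty).$$
Since $m<p$, induction shows that $b_p=O(\log p)$. Substituting this back gives
$$\limsup_{p\to\infty}\frac{b_p}{\log p}\le\frac{\log 2q}{3\log q}.$$
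Let $q\to\infty$ and combine with the lower bound. ∎

**Remark 3.** With the normalization $\int_\Gamma\Theta=p\hat\Theta$ of [1], the infimum of the times of exact consensus is $(1+o(1))\log p/(3\hat\Theta)$. To leading order, this is the time in which the optimal static design reduces the worst-case error by a factor $p$.

## VI. Conclusion

We have optimized the diffusion system over parameters that vary in space and switch in time. On paths and cycles the static optimum remains optimal for every budget. On all other networks the convergence rate at fixed total weight has no finite upper bound, and a finite budget suffices for exact consensus. On the symmetric star, the optimal static rate $3\hat\Theta$ reappears in the leading term of the exact consensus time.

The exact schedules are designed centrally and have very large constants, so they describe what is possible rather than a practical protocol. They also rely on freezing parts of the network. We do not know whether exact consensus is possible on a branched network when $\Theta$ must stay between two positive constants.

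## Appendix A: Proof of Lemma 1

We use the following principle. Suppose that a family of closed time intervals:

* contains all intervals free of switching times;
* is closed under joining adjacent intervals;
* contains $[s,t]$ whenever it contains all closed subintervals of $(s,t)$.

Then it contains every interval. To see this, call a time *bad* if it has no neighbourhood all of whose subintervals belong to the family. The bad times form a countable closed set. By compactness, every interval avoiding them belongs to the family, and therefore no bad time is isolated. A countable closed set without isolated points is empty.

(a) Apply the principle to the intervals on which a given solution satisfies $\|Q(t)\|\le\|Q(s)\|$. This gives contraction, and hence uniqueness.

Next, let $U(t,s)$ be the propagator from time $s$ to time $t$. Apply the principle to the intervals for which $U(t,s)$ is a strong limit of propagators of finite schedules bounded above by $\Theta$. The second condition holds because multiplication of contractions is strongly continuous. The third follows from
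$$\|U(t',s')f-U(t,s)f\|\le\|f-U(s',s)f\|+\|U(t',s)f-U(t,s)f\|.$$

Finally, add $\epsilon$ to each profile of a finite schedule. If densely defined nonnegative closed forms decrease to a closable form, their semigroups converge strongly to the semigroup of its closure [15, Theorem VIII.3.11]. Our forms are closable, because each profile is locally bounded below on an open set and vanishes almost everywhere outside it. This proves (a).

(b) For a fixed profile,
$$\frac d{dt}\|Q-\phi\|^2=-2\int\Theta\,Q'(Q'-\phi')\le\frac12\int\Theta|\phi'|^2.$$
Taking $Q(0)=\phi$ proves the bound for finite schedules. Their adjoints are the propagators of the reversed schedules. Both bounds pass to weak limits, and Lipschitz functions are dense.

(c) Let $Q_j$ stay equal to $f$ until $\mathcal S_j$ begins, and follow the schedules from then on. By (b) and contraction, $(Q_j)$ is uniformly Cauchy. Its limit is a continuous solution starting from $f$. ∎

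## Appendix B: Proof of Lemma 2

By Lemma 1(a), we may assume that the schedule is finite and bounded below by a positive constant. Let $\phi$ be the positive multiple of $\det[\psi_i(\xi_j)]$ for which $\int_\Omega\phi^2=1$, where $\Omega=\{\phi>0\}\subset\Gamma^k$. The function $v(t)=U(t,0)^{\otimes k}\phi$ lies in $H^1(\Gamma^k)$ and solves
$$\partial_tv=\sum_j\partial_j\big(\Theta(\xi_j,t)\,\partial_jv\big).$$

We claim that $v\ge0$ on $\Omega$. For $k=1$ this is the maximum principle. For $k\ge2$, the function $v$ is antisymmetric. It therefore has zero trace on the diagonals, and these contain the boundary of $\Omega$ in $\Gamma^k$. Thus $v^-\mathbf 1_\Omega$ is an admissible test function, and testing with it shows that it stays zero.

Now test with $(\phi^+)^2/(|v|+\epsilon)$, and put $g_j=\partial_jv/(v+\epsilon)$ on $\Omega$. This gives
$$\frac d{dt}\int_\Omega\phi^2\log(v+\epsilon)=\sum_j\int_\Omega\Theta(\xi_j,t)\big(\phi^2g_j^2-2\phi g_j\,\partial_j\phi\big)\ge-\sum_j\int_\Omega\Theta(\xi_j,t)|\partial_j\phi|^2 .$$
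By antisymmetry and orthonormality, the last sum equals $\int_\Gamma\Theta\sum_i|\psi_i'|^2$, and
$$\int_\Omega\phi\,v(T)=\det[\langle U\psi_i,\psi_j\rangle].$$
Jensen's inequality yields
$$\log\int_\Omega\phi\,(v(T)+\epsilon)\ge\int_\Omega\phi^2\log\frac{v(T)+\epsilon}{\phi+\epsilon}\ge-\int_0^T\!\!\int_\Gamma\Theta\sum_i|\psi_i'|^2 .$$
Let $\epsilon\to0$. ∎

## Appendix C: Proof of Lemma 3

Number the arms so that $J$ lies on arm 2.

*First pass: moving the record to arm 1.* Order the pieces $M_1,\dots,M_N$ so that $M_1$ contains the tip of arm 1 and each union $S_i=M_1\cup\dots\cup M_i$ is connected. Let $x_i$ be the mean of $Q$ on $M_i$. Let $J_1,J_2,\dots$ be consecutive segments of length $s$, counted from the tip of arm 1. Since $|S_i|\ge is$, the set $S_i$ contains $J_1,\dots,J_i$.

For $i=1,\dots,N$, average over the connected set $R_i=S_i\setminus(J_1\cup\dots\cup J_{i-1})$, and call the resulting value $y_i$. Then $y_1=x_1$, and conservation of mass gives
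$$x_i=y_{i-1}+\frac{|R_i|}{|M_i|}(y_i-y_{i-1}),\qquad1\le\frac{|R_i|}{|M_i|}\le\frac{|M|}s.\tag{5}$$
In any direction, the oscillation of the $x_i$ is therefore at most $2|M|/s$ times that of the $y_i$. The state is now $y_i$ on $J_i$ for $i<N$, and $y_N$ on $R_N$, which contains arms 2 and 3.

*Second pass: sharing it between arms 2 and 3.* Let $a_1,\dots,a_{N-1}\in[0,s]$ be lengths to be chosen below. Start with the block $R_N$, which has value $z_1=y_N$. For $i=1,\dots,N-1$:

1. remove from the block its outermost length $a_i$ on arm 2 and its outermost length $2s-a_i$ on arm 3;
2. add $J_{N-i}$ to the block;
3. average over the block, and call the value $z_{i+1}$.

The block stays connected. Since the total length removed at each step is $2s$, the values $z_i$ do not depend on the $a_i$. As in (5), they have width at least $(s/2|M|)^2\rho$.

At the end, each $z_i$ with $i<N$ occupies total length $2s$, and $z_N$ occupies the rest of $M$. Hence
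$$\bar Q_M=z_N+\frac{2s}{|M|}\sum_{i<N}(z_i-z_N).$$

*Writing.* Take $a_i=2s(1+t_i)|J|/|M|$ with $|t_i|\le1$. Then $a_i\le s$ because $|J|\le|M|/4$, and $\sum a_i\le|J|$ because $4Ns\le|M|$. Averaging over $J$ now gives the value
$$z_N+\sum_{i<N}\frac{a_i}{|J|}(z_i-z_N)=\bar Q_M+\frac{2s}{|M|}\sum_{i<N}t_i(z_i-z_N).$$
The sums $\sum t_i(z_i-z_N)$ form a convex set. Its support function in a unit direction $\theta$ is $\sum|\langle z_i-z_N,\theta\rangle|$, which is at least the width of the $z_i$. The set therefore contains the centred ball of that radius, and every $v$ with $|v|\le\kappa\rho$ can be obtained.

The $N-1$ segments left on arm 3, together with the remainder of $M\setminus J$, are connected pieces of length at least $s$ with values $z_1,\dots,z_N$. They form the new record. In all, $2N$ averagings were used. ∎

## Appendix D: Proof of Lemma 4

(a) We must show that every solution has a strong limit at the end of the cascade. A weak limit exists by the bound on $U^*$ in Lemma 1(b), so relative compactness of the trajectory suffices. By density and scaling we may assume that $|Q|\le1$ at the starting time, and hence at all later times.

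After a complete $d$-step, (3) and (6) show that $Q$ is within $Cd^{-2}$ of $X_d^0$. Consider a later $K'$-step applied to $P\in X_d^0$. The indicator flows change $P$ by at most $2\|P\|_{L^2(Y_{r(K')})}$, and the parabolic flow preserves $X_d^{r(2K')}$. By (6), the image of $P$ stays within $Cd\,K'^{-3}\|P\|$ of $X_d^0$ throughout the step.

By contraction, $\operatorname{dist}(Q,X_d^0)$ thus grows by at most $Cd\,K'^{-3}$ during that step. Summing over $K'>d$, the whole remaining trajectory is within $Cd^{-2}$ of the finite-dimensional space $X_d^0$. Since $d$ is arbitrarily large, the trajectory is relatively compact.

(b) It suffices to find a $K$-step that takes a $K$-prepared state to a $2K$-prepared one. Iterating then gives a limit that vanishes outside every $Y_r$ with $r>0$.

Write $\epsilon=e^{-K^{3/2}}$, and divide $[r(2K),r(K)]$ on each arm into $K$ equal cells. On each arm, consider the functional
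$$P\mapsto\int_{r(K)}^{\ell_\alpha}QP\,d\xi$$
on polynomials of degree less than $K$. By (7), it is a linear combination of the $K$ cell means of $P$, with coefficients of size at most $K^{CK}\epsilon$. Hence there is a function $w$, constant on each cell and with $|w|\le K^{CK}\epsilon$, such that
$$\int_{r(2K)}^{r(K)}wP\,d\xi+\int_{r(K)}^{\ell_\alpha}QP\,d\xi=0$$
for all these $P$, on every arm.

Starting from $M=Y_{r(K)}$, use Lemma 3 to write $w$ on the $3K$ cells, from the outside inwards. The geometric hypotheses hold for large $K$, because the cells are shorter than $K^{-7}$, the arms have length at least $K^{-6}/64$, and $2Ns\le6K^{-7}$. Also $\kappa\ge K^{-7}$, so the width never falls below
$$\rho_*=K^{-21K}e^{-K^{4/3}}.$$
The total mean is zero, so $|\bar Q_M|\le K^{CK}\epsilon$ throughout. Each required vector $v=w-\bar Q_M$ therefore has size at most $K^{CK}\epsilon$, which is less than $\kappa\rho_*$ for large $K$.

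The resulting state is annihilated by $\Pi_K^{r(2K)}$, and its norm outside $Y_{r(2K)}$ is at most $K^{CK}\epsilon$.

At most $18K^2$ averagings were used, each on a set of length at most $3K^{-6}$. Replace each by its indicator flow for time $K^{-3}$. By (2), this changes the resulting state by at most $e^{-K^2}$. Now apply $E^{r(2K)}(3K^{-1/2})$. By (3), the norm outside $Y_{r(2K)}$ is at most
$$K^{CK}e^{-4K^{3/2}}+e^{-K^2}\le e^{-(2K)^{3/2}}.$$
The record on $Y_{r(2K)}$ still has $N$ pieces, and its width is at least
$$\rho_*-2K^4e^{-K^2}\ge e^{-(2K)^{4/3}}.$$
The mean is still zero and the norm is at most one. So the state is $2K$-prepared.

(c) A function vanishing on $Y_{r(K)}$ is not affected by the indicator flows of the $K$-step, and after the step it vanishes on $Y_{r(2K)}$. By induction, only the prescribed parabolic flows act on it. This defines $Z$.

Suppose that $g$ vanishes on $Y_r$, that $n^2r<1$, and that $0\le r'\le r$. Test $g$ against the polynomial continuation of $\Pi_n^rg$ and use (6). This gives
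$$\|\Pi_n^{r'}g\|\ge(1-n^2r)^{1/2}\|\Pi_n^rg\|.$$
Combine this with the first inequality of (3) at each step, and then with $r'=0$ before passing to the limit. The product of the square-root factors is at least $1/2$. The parabolic flows have total duration
$$\frac{3(4n)^{-1/2}}{1-2^{-1/2}}<5.2\,n^{-1/2}.$$
The stated bound follows for large $n$. ∎

## Appendix E: Proof of Lemma 5

Put $K=4n$, $r=r(K)$, $\tau=n^{-1/4}$ and $\eta=e^{-9n^{3/2}}$. Let $Z$ be the operator of Lemma 4(c).

*The target space.* By Lemma 4(c), the map $\Pi_n^0Z:X_n^r\to X_n^0$ is bijective. Choose a unit vector $P_*\in X_n^r$ whose image is a nonzero constant. Let $u\in X_n^r$ be the normalized Legendre polynomial of degree $n-1$ on $[r,\ell_1]$, extended by zero. Put $\nu=u\pm\eta P_*$, with the sign chosen so that $|\langle\nu,P_*\rangle|\ge\eta$. Define
$$W_n=\{(I-A_Y)ZP:\ P\in X_n^r,\ \langle P,\nu\rangle=0\}.$$

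Let $f=(I-A_Y)ZP$ belong to $W_n$. Then $\Pi_n^0f=\Pi_n^0Z(P-tP_*)$ for some scalar $t$. Pairing $P-tP_*$ with $\nu$ gives $|t|\eta\le2\|P-tP_*\|$. Therefore
$$\|f\|\le\|P\|\le3\eta^{-1}\|P-tP_*\|\le3e^{15n^{3/2}}\|\Pi_n^0f\|.$$
So $W_n$ is $n$-visible for large $n$.

*Recording.* Let $V$ be $2n$-visible, and apply $E^0(\tau)$. For $f\in V$ and $g=E^0(\tau)f$, (3) gives
$$\|g\|\ge e^{-4n^{7/4}-(2n)^{5/3}}\|f\|,\qquad\|g-\Pi_K^0g\|\le e^{-16n^{7/4}}\|f\|\le e^{-n^{7/4}}\|g\|.$$
Suppose that $\|g\|=1$. Then $\Pi_K^0g$ has mean zero and norm at least $1/2$, so its distance from every constant is at least $1/2$.

Divide $Y_r$ into $3K$ equal cells. Apply (7) to $\Pi_K^0g$ minus one of its cell means. It follows that two of its cell means differ by at least $K^{-CK}$. The cell means of $g-\Pi_K^0g$ are at most $K^4e^{-n^{7/4}}$, so the same conclusion holds for $g$.

Arrange an orthonormal basis of $E^0(\tau)V$ as a vector state $G$. It has at most $6n$ components. We have shown that $Y_r$ carries a $(3K,K^{-8},K^{-CK})$-record of $G$. If $c$ is the mean of $G$ on $Y_r$, then $\|G-c\|\le K^4$.

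*Waiting.* Apply $E^r(\tau)$. The state becomes $c+H$, where $H=E^r(\tau)(G-c)$. Componentwise, put
$$P_0=\Pi_{n-1}^rH,\qquad P=P_0-\frac{\langle P_0,\nu\rangle}{\langle u,\nu\rangle}\,u .$$
Then $\langle P,\nu\rangle=0$. Since $P_0\perp u$, we also have $\|P-P_0\|\le2\eta K^4$.

On $Y_r$, the remainder $H-P$ equals $G-c$ and has mean zero. Outside $Y_r$ it also has mean zero, and its norm there is at most
$$K^4\big(e^{-(n-1)^2\tau}+2\eta\big)\le3\eta K^4.$$
Since $K^{3/2}=8n^{3/2}$, the state $(H-P)/(2K^4)$ is $K$-prepared.

*Cancelling.* Run a $K$-cascade that takes $H-P$ to zero. By linearity and Lemma 4(c), it takes $c+H$ to $c+ZP$. The mean is conserved, so this equals $(I-A_Y)ZP$, whose components lie in $W_n$. The total duration is $2\tau+O(n^{-1/2})\le3\tau$. ∎

## Appendix F: Proof of Lemma 6

By scaling, a sub-star with $j\ge3$ arms of length $r$ can be averaged exactly with a budget arbitrarily close to $r^3B_j$. All averagings in this appendix and the next are exact ones of this kind.

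Label the branches by $(i,g)$, with $1\le i\le k$ and $g\in\mathbb Z_m$. It suffices to treat mean-zero states. First average each *column*, meaning the $k$ branches with a common $g$. Column $g$ then has a constant value $x_g$, and $\sum_gx_g=0$.

Put $r=1/\log m$. *Register* $i$ consists of the segments $[0,r]$ of the $m$ branches $(i,g)$. Initially every register holds the vector $x$. Let $(\sigma x)_g=x_{g+1}$ be the cyclic shift. We use two operations.

* *Erasing* a register means averaging over it. All contents will have total mass zero, so the result is zero. The cost is $r^3B_m$.
* *Mixing* takes $j\ge3$ registers with contents $x^1,\dots,x^j$ and offsets $a_1,\dots,a_j$. For each $g$, it averages the sub-star formed by segment $g+a_i$ of the $i$-th of these registers, $i=1,\dots,j$. The $i$-th register then holds $\sigma^{-a_i}y$, where $y=j^{-1}\sum_i\sigma^{a_i}x^i$. The cost is $mr^3B_j$.

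*Making a negative copy.* Write $\Sigma_n=\sum_{0\le a<n}\sigma^a$. Let $d$ be the number of base-$q$ digits of $m-1$, and let $n_l$ be the number formed by the first $l$ digits, with $n_0=0$. We arrange that after $l$ rounds:

* $q$ registers hold known shifts of $(2q)^{-l}\Sigma_{n_l}x$;
* $q$ other registers hold known shifts of $(2q)^{-l}x$.

For $l=0$, erase $q$ registers. Suppose that the claim holds for $l$, and let the next digit be $h\le q-1$. Keep the $q$ registers of the first kind and $h+1$ of the second kind, and erase all others.

Mix the $q$ registers of the first kind with $h$ of the second kind and $q-h$ erased ones. Choose the offsets according to
$$\sum_{0\le a<q}\sigma^{an_l}\Sigma_{n_l}+\sum_{0\le a<h}\sigma^{qn_l+a}=\Sigma_{n_{l+1}}.$$
Then mix the remaining $2q$ registers, only one of which was not erased. This proves the claim for $l+1$.

Since $\Sigma_mx=0$, we have $\Sigma_{m-1}x=-\sigma^{-1}x$. So after $d$ rounds some register other than register 1 holds a shift of $-(2q)^{-d}x$. Put $\gamma=(2q)^{-d}/9$. Erase register 1 and one further register, and mix the three, choosing the offsets so that register 1 receives $-3\gamma x$. Then erase every register except register 1.

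*Waiting.* Let $F_\tau$ be the result of running the profile $\frac32(1-\xi^2)$ on $[0,1]$ for time $\tau$, starting from $\mathbf 1_{[r,1]}$, with value zero imposed at $\xi=0$. Expanding in odd Legendre polynomials gives $\|F_\tau\|\le e^{-3\tau}$.

Run this profile for time $\tau$ on all branches with $i\ne1$. Their state becomes $x_gF_\tau$, because these functions vanish at the centre and their fluxes there sum to zero.

Next erase registers 2 and 3, mix registers 1, 2 and 3 with zero offsets, and erase register 1. Registers 2 and 3 now hold $-\gamma x$. Run the profile for time $\tau$ on the branches with $i=1$ only.

*Cancelling.* Average each column again. Column $g$ takes the value $\lambda(\tau)x_g$, where
$$k\lambda(\tau)=(k-2)\int_0^1F_\tau\,d\xi+2\int_r^1F_\tau\,d\xi-2r\gamma\ \le\ ke^{-3\tau}-2r\gamma .$$
The function $\lambda$ is continuous, does not depend on $x$, and is positive at $\tau=0$ for large $m$. It therefore vanishes at some
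$$\tau\le\frac13\log\frac{k}{2r\gamma}.$$
For this $\tau$ the schedule achieves exact consensus.

The two waiting periods cost $km\tau$ in total, and the column averagings cost $2mB_k$. The $O_q(\log m)$ register operations cost at most $C_q\,m(1+b_m)/\log^2m$. Divide by $km$ and use $d\le1+\log m/\log q$. ∎

## Appendix G: Proof of Lemma 7

Average the first $2s$ branches together, and average the others in groups of three to five. Branch $j$ then has a constant value $y_j$. Let $\bar y_j$ be the mean of $y_1,\dots,y_j$, and let $S$ be the union of the first $s$ branches. The value on $S$ is $\bar y_{2s}$.

Suppose that $S$ has the value $\bar y_j$, where $2s\le j<p$. Average over the tripod with arm length $r=3s/(2j+2)<1$ formed by branch $j+1$ and two branches of $S$. This adds to $S$ the mass
$$\frac{2r}3(y_{j+1}-\bar y_j)=\frac{s}{j+1}(y_{j+1}-\bar y_j).$$
Averaging over $S$ therefore gives it the value $\bar y_{j+1}$.

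At a total cost of at most $C_s\,p$, the set $S$ reaches the global mean. Averaging the other $p-s$ branches completes the consensus. ∎

## Appendix H: Basic Profiles and Polynomial Estimates

A function supported on a segment where $\Theta=0$ is an $L^2$ limit of $H^1$ functions of zero energy. Such segments are therefore frozen. On a connected set $S$ we have $|f(\xi)-f(\xi')|^2\le|S|\int_S|f'|^2$. So the spectral gap on $S$ is at least $|S|^{-2}$, which is (2).

The parabolic profile vanishes linearly at the ends of $[a,b]$. A cutoff that varies logarithmically between the distances $\epsilon^2$ and $\epsilon$ from an end has energy $O(1/\log(1/\epsilon))$. Polynomials on $[a,b]$, extended by zero, therefore belong to the form domain. By Legendre's equation and integration by parts, the Legendre polynomial of degree $j$ is an eigenfunction with eigenvalue $j(j+1)$.

On an arm of length at least one, the normalized Legendre polynomial of degree $j$ is bounded by $\sqrt{2j+1}$. Hence a polynomial of degree less than $d$ is bounded there by $d$ times its norm. This gives
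$$\|P\|_{L^2(Y_r)}^2\le d^2r\,\|P\|^2\qquad\text{for }P\in X_d^0.\tag{6}$$
In particular, when $d^2r<1$, continuing an element of $X_d^r$ polynomially towards the centre increases its norm by at most the factor $(1-d^2r)^{-1/2}$.

Finally, take $K\ge2$ consecutive cells of a common length $h\ge K^{-8}$ on an arm. Every polynomial $P$ of degree less than $K$ satisfies
$$\|P\|_{L^2(0,\ell_\alpha)}\le K^{CK}\max_{\text{cells}}|\text{mean of }P\text{ on the cell}|.\tag{7}$$
To see this, take the primitive of $P$ that vanishes at the first endpoint. At all $K+1$ endpoints it is bounded by $\ell_\alpha$ times the maximum on the right. The Lagrange basis polynomials of these endpoints have derivatives at most $K(\ell_\alpha/h)^K$ on the arm. Differentiating the interpolation formula gives (7).

## References

[1] S. Jafarizadeh, "Optimizing the diffusion system based on continuous-time consensus algorithm," arXiv:1604.00634, 2016.

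[2] M. Fiedler, "Absolute algebraic connectivity of trees," *Linear Multilinear Algebra*, vol. 26, 1990.

[3] J. Sun, S. Boyd, L. Xiao, and P. Diaconis, "The fastest mixing Markov process on a graph and a connection to a maximum variance unfolding problem," *SIAM Rev.*, vol. 48, 2006.

[4] A. Sarlette and R. Sepulchre, "A PDE viewpoint on basic properties of coordination algorithms with symmetries," in *Proc. IEEE Conf. Decision and Control*, 2009.

[5] O. Ron, M. Margaliot, and M. S. Branicky, "Switching between linear consensus protocols: A variational approach," arXiv:1407.2399, 2014.

[6] C.-K. Ko and X. Gao, "On matrix factorization and finite-time average-consensus," in *Proc. IEEE Conf. Decision and Control*, 2009.

[7] J. M. Hendrickx, G. Shi, and K. H. Johansson, "Finite-time consensus using stochastic matrices with positive diagonals," *IEEE Trans. Autom. Control*, vol. 60, 2015.

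[8] K. Miller, "Nonunique continuation for uniformly parabolic and elliptic equations in self-adjoint divergence form with Hölder continuous coefficients," *Arch. Ration. Mech. Anal.*, vol. 54, 1974.

[9] K. Rowan, "Accelerated relaxation enhancing flows cause total dissipation," *Nonlinearity*, vol. 37, 2024.

[10] E. Hess-Childs and K. Rowan, "A universal total anomalous dissipator," arXiv:2501.18526, 2025.

[11] J.-M. Coron and H.-M. Nguyen, "Null controllability and finite time stabilization for the heat equations with variable coefficients in space in one dimension via backstepping approach," *Arch. Ration. Mech. Anal.*, vol. 225, 2017.

[12] G. Lebeau and L. Robbiano, "Contrôle exact de l'équation de la chaleur," *Comm. Partial Differential Equations*, vol. 20, 1995.

[13] T. Vilkas, "Water transport on finite graphs," arXiv:2501.16911, 2025.

[14] S. Karlin and J. McGregor, "Coincidence probabilities," *Pacific J. Math.*, vol. 9, 1959.

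[15] T. Kato, *Perturbation Theory for Linear Operators*, 2nd ed. Springer, 1976.
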